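# Optimal confidence and query budgets in nonparametric active learning for cost-sensitive classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cost-sensitive active learning, the learner chooses points and requests noisy values of the costs of some labels at these points. For Hölder expected costs, we determine up to constant factors how many interactions and how many cost requests are needed to reach excess cost $\varepsilon$ with probability $1-\delta$. The answer is sharp jointly in $\varepsilon$, $\delta$, the number of labels, the mass of the region where the best label is not unique, and a general margin profile. A single algorithm attains it without knowing this mass or the profile. This strengthens the main theorem of Ndjia Njike and Siebert (2023). Below the critical margin exponent, their rate holds without its factor $\log n$, and with failure probability $\exp(-n^c)$ instead of $1/n$. The price of confidence is additive, and it has a phase transition at margin exponent one. We prove matching lower bounds for both budgets.

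## 1 Introduction

Wrong predictions are rarely all equally harmful, and measuring the harm of a prediction often requires an experiment or an expert. *Cost-sensitive classification* (Elkan, 2001) addresses the first issue by attaching to each instance a vector of costs, one for each of $M$ labels. *Active learning* addresses the second by letting the learner decide which instances to examine and which costs to request.

Ndjia Njike and Siebert (2023) combined the two in a nonparametric model. The expected costs are $\alpha$-Hölder on $[0,1]^d$, a margin condition holds with exponent $\beta\le d/\alpha$, and the best label is unique outside a set of mass $\tau$. Their main theorem states that, after $n$ interactions and with probability $1-1/n$, the excess cost is at most of order

$$
\left(\frac{\tau\log(2n^3M)}{n}\right)^{\frac{\alpha(1+\beta)}{2\alpha+d}}+\left(\frac{\log(2n^3M)}{n}\right)^{\frac{\alpha(1+\beta)}{2\alpha+d-\alpha\beta}}. \tag{1.1}
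$$

Their argument requires every local estimate to be accurate at the same time. Lowering the failure probability to $\delta$ in this way multiplies the whole budget by $\log(1/\delta)$. The theorem also leaves open the exact dependence on $M$ and the number of individual costs that must be requested.

In this paper we settle these questions. We identify two explicit quantities, a *volume term* $V$ and a *confidence term* $H$, such that

$$
n\asymp V\log (2M)+H\log(1/\delta)\ \text{ interactions},\qquad N\asymp M\big(V+H\log(1/\delta)\big)\ \text{ requests}
$$

are each necessary and are together sufficient. When $\alpha\beta<d$, the term $H$ is smaller than $V$ by a power of $\varepsilon$.

Section 2 reviews earlier work and Section 3 lists the contributions. Section 4 presents the setting, the algorithm and the theorems, and Section 5 concludes. The proofs are in Appendix A.

## 2 Related works

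**Active learning.** Minsker (2012) and Locatelli et al. (2017) obtained the second exponent in (1.1) for binary classification without ties, by refining a partition only where the label is uncertain. Kpotufe et al. (2022) discovered that ties can cancel the advantage over passive learning; see also Yuan et al. (2024). Theorem 2 of Kpotufe et al. (2022) is a multi-class bound of the form (1.1). It allows two margin exponents and adapts to $\alpha$, and its logarithmic factor is $\log^3 (n)\log(Mn/\delta)$. We use the top-down refinement of these papers, and we borrow from Kpotufe et al. the idea of hiding perturbations among tied cells.

In passive learning, Kerkyacharian et al. (2014) showed that the optimal failure probability has exponent of order $n\varepsilon^{(2+\beta)/(1+\beta)}$. Our results give the active counterpart. Hanneke and Yang (2015) found a change of regime at $\beta=1$ in the different setting of distribution-free active learning with VC classes. The transition found here has a similar cause, namely small sets on which the gap between labels is large.

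**Cost-sensitive learning.** Reeve (2019) studied passive learning with random cost vectors, in the line of Audibert and Tsybakov (2007). The passive rate is $n^{-\alpha(1+\beta)/(2\alpha+d)}$. The analysis of our last stage is an exponential-moment version of the peeling argument of Audibert and Tsybakov.

**Active learning for cost-sensitive classification.** Krishnamurthy et al. (2019) bound both the number of queried examples and the number of queried costs in a parametric setting. The closest work to ours is that of Ndjia Njike and Siebert (2023), who count interactions only. They also state a lower bound on the expected excess cost, which involves neither $\delta$ nor $M$. Our proofs do not rely on their results.

**Bandit problems.** Our local routine is a truncated form of median elimination (Even-Dar et al., 2006). Confidence levels that vary with the depth of a cell appear in Perchet and Rigollet (2013). Sharing $\log(1/\delta)$ among many decisions under an averaged loss appears in multiple-arm identification (Zhou et al., 2014). Our lower bound on the confidence term uses the change of measure of Mannor and Tsitsiklis (2004) and Kaufmann et al. (2016).

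## 3 Contributions

- We give an algorithm whose two budgets are optimal up to constants, jointly in $\varepsilon,\delta,M,\tau$ and the margin profile (Theorem 4.4). It is not told $\varepsilon$, $\tau$ or the profile.
- We replace (1.1) by the exact order of the minimax quantile of the excess cost (Corollary 4.5). For $\alpha\beta<d$ and $\log(1/\delta)=n^c$ with $0<c<1$, this improves on bounds that multiply the budget by $\log(1/\delta)$ by a power of $n$.
- We prove lower bounds that match without logarithmic gaps (Theorem 4.6).
- For standard multi-class classification, we show that the optimal budget does not depend on $M$ (Corollary 4.7). We also find the exact rate under the two-exponent condition of Kpotufe et al. (2022). It is polynomially smaller than their bound for a range of $\tau$ (Remark 4.8).

## 4 Algorithm

We first fix the notation and describe the procedure. Its guarantees are stated in Section 4.5.

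### 4.1 Setting

Let $\mathcal X=[0,1]^d$ and $\mathcal Y=\{1,\dots,M\}$ with $M\ge2$. A problem $P$ consists of a marginal $P_X$ and, for each $x$, a law for the cost vector $c\in[0,1]^M$. Put

$$
f(x;y)=\mathbb E[c(y)\mid X=x],\qquad \Delta(x,y)=f(x;y)-\min_{y'}f(x;y').
$$

The excess cost of a classifier $g$ is $\mathcal E(g)=\int\Delta(x,g(x))\,dP_X(x)$.

Let $\Delta(x)$ be the smallest positive value among the $\Delta(x,y)$, with $\Delta(x)=\infty$ if there is none. Let $\Delta'(x)$ be the difference between the two smallest values of $f(x;\cdot)$, counted with multiplicity. Thus $\Delta'(x)=0$ at a tie, and $\Delta'(x)=\Delta(x)$ elsewhere.

In one *interaction*, the learner chooses a point $x$ and a set of labels. A fresh cost vector is drawn at $x$ and the chosen coordinates are revealed. Each revealed coordinate is one *request*. A learner with budgets $(n,N)$ may be randomized, and it never makes more than $n$ interactions or $N$ requests. Counting interactions only amounts to taking $N=Mn$.

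### 4.2 The model

The learner is given smoothness parameters $\alpha\in(0,1]$ and $L\ge1$, and a reference probability measure $\nu$ on $\mathcal X$, such as Lebesgue measure. A *cell of depth $h$* is a cube $Q$ of the dyadic partition of side $2^{-h}$ with $\nu(Q)>0$. We fix a point $x_Q$ in each cell, and write $\#_h(S)$ for the number of cells of depth $h$ contained in $S$. We set

$$
D=d/\alpha\ge1,\qquad q=2^{-\alpha}\in[1/2,1),\qquad t_h=L(\sqrt d\,2^{-h})^\alpha=t_0q^h .
$$

### 4.3 Overall description of the algorithm

The main routine, LOCATE, descends the dyadic tree. It closes and labels each cell in which one label appears clearly best. It is allowed to make mistakes, provided that their total weight stays below a tolerance $\xi$.

Tied regions cannot be resolved, so the routine must know when to give up on the cells that remain open. The algorithm therefore has three stages. The first computes an upper confidence bound on the mass of the ties. The second uses this bound as a stopping threshold and makes $\xi$ as small as the budget permits. The third samples the remaining open region evenly.

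### 4.4 Analysis of the algorithm

**How is a label chosen at a point?** The routine SELECT$(x,\mathcal Y_0,t,\lambda)$ takes a nonempty set $\mathcal Y_0\subset\mathcal Y$, an accuracy $t\le t_0$ and a level $\lambda\ge1$. Put

$$
m=\lceil360\lambda/t^2\rceil,\qquad \bar\ell=\min\{\ell\ge0:4^\ell\lambda\ge\log(2M)\}.
$$

In round $\ell=0,\dots,\bar\ell$, it interacts $4^\ell m$ times at $x$, requests the labels of $\mathcal Y_\ell$, and averages their costs over this round. If $\ell<\bar\ell$, the $\lceil|\mathcal Y_\ell|/8\rceil$ labels with the smallest averages form $\mathcal Y_{\ell+1}$. In round $\bar\ell$ it returns a label with the smallest average. Stopping at $\bar\ell$ keeps both budgets small at once.

**When is a cell closed?** For a cell $Q$ of depth $h$, the routine TEST$(Q,\lambda)$ computes

$$
y_1=\text{SELECT}(x_Q,\mathcal Y,t_h,\lambda),\qquad y_2=\text{SELECT}(x_Q,\mathcal Y\setminus\{y_1\},t_h,\lambda).
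$$

It then averages $c(y_2)-c(y_1)$ over $m$ further interactions at $x_Q$. If this average exceeds $4t_h$, the cell is *closed* with label $y_1$. Otherwise it stays *open*.

**Refinement criterion.** The routine LOCATE$(\xi,a,\Gamma)$ takes a tolerance $\xi\in(0,1]$, a threshold $a\ge0$ and a confidence parameter $\Gamma>0$. It starts from $S_0=\mathcal X$. At depth $h=0,1,\dots$, let $A_h=\nu(S_h)$. If

$$
A_h\le\max(a,\,3\xi/t_h), \tag{4.1}
$$

it stops and returns the depth $\bar h=h$, the region $S_{\bar h}$ and the labels of the closed cells. Otherwise it applies TEST$(Q,\lambda_Q)$ to each cell $Q\subset S_h$ of depth $h$, and $S_{h+1}$ is the union of those that stay open. The levels $\lambda_Q$ are given in (4.2). The routine terminates because $t_h\to0$.

### 4.5 Theoretical results

#### 4.5.1 Assumptions

**Assumption 4.1 (Smoothness).** For all $x,z,y$, we have $|f(x;y)-f(z;y)|\le L\|x-z\|^\alpha$.

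**Assumption 4.2 (Strong density).** We have $\mu_{\min}\nu\le P_X\le\mu_{\max}\nu$, and $\nu(Q)\ge c_02^{-hd}$ for every cell $Q$ of depth $h$. Here $c_0,\mu_{\min}\in(0,1]$ and $\mu_{\max}\ge1$.

With $\nu$ equal to Lebesgue measure, this covers an unknown density bounded above and below on the cube. With $\nu=P_X$, it is the strong density condition of Locatelli et al. (2017) and Kpotufe et al. (2022), for a known marginal. The proof of (1.1) also uses such a lower bound on the mass of every active cell.

A *margin profile* is a nondecreasing function $\psi:(0,\infty)\to(0,\infty)$ such that $\psi(1)=1$ and $\psi(t)/t^D$ is nonincreasing.

**Assumption 4.3 (Margin and ties).** For a margin profile $\psi$, a constant $C_{\rm m}$ and some $\tau\in[0,1]$,

$$
P_X(\Delta\le t)\le C_{\rm m}\psi(t)\quad\text{for all }t>0,\qquad P_X(\Delta'=0)\le\tau .
$$

The margin assumption behind (1.1) implies this one with $\psi(t)=t^\beta$, which is a profile when $0\le\alpha\beta\le d$.

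#### 4.5.2 Specific choice of confidence levels

In LOCATE, a cell $Q$ of depth $h$ is tested at level

$$
\lambda_Q=4\Gamma v_Q+4\log\frac{z_h}{1-q},\qquad v_Q=\min\Big(1,\frac{t_h\nu(Q)}{\xi}\Big),\qquad z_h=\frac{t_hA_h}{\xi}. \tag{4.2}
$$

A mistake in $Q$ uses up about a fraction $v_Q$ of the tolerance, so $Q$ pays only this fraction of $\Gamma$. By (4.1), $z_h>3$ at every tested depth.

A call to TEST, or a stand-alone call to SELECT, with parameters $(t,\lambda)$ is assigned the *price* $(t^{-2},\lambda t^{-2})$. Prices are added and compared coordinatewise. With $K=17(360+t_0^2)$, the *allowance* is the pair

$$
b_1=\frac1{7K}\min\Big(\frac n{\log(2M)},\frac NM\Big),\qquad b_2=\frac1{7K}\min\Big(n,\frac NM\Big)\ge b_1 .
$$

#### 4.5.3 Rate of convergence

Let $\zeta=(d,\alpha,L,c_0,\mu_{\min},\mu_{\max},C_{\rm m})$. We denote by $\mathcal P(\zeta,\psi,\tau,M)$ the class of pairs $(P,\nu)$ that satisfy Assumptions 4.1–4.3. For $\varepsilon>0$, let $\sigma=\sigma(\varepsilon)$ be the unique solution of $\sigma\psi(\sigma)=\varepsilon$, and define

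$$
V_\tau(\varepsilon)=\frac{\tau+\psi(\sigma)}{\sigma^{2+D}},\qquad H_\tau(\varepsilon)=\int_\sigma^\infty\frac{\tau+\psi(t)}{t^2\max(\varepsilon,t^{1+D})}\,dt .
$$

> **Algorithm 1.** Input: $n,N,\delta$, together with $\alpha,L,\nu$.
>
> If $b_1<1$, output a constant classifier. Otherwise put $\xi_k=2^kb_1^{-(1+D)/2}$ and $\Gamma_k=\log(2^{k+3}/\delta)$. Let $\bar k$ be the largest $k$ with $\xi_k\le1$.
>
> 1. Run LOCATE$(\xi_k,0,\Gamma_k)$ for $k=\bar k,\bar k-1,\dots,0$. End the stage just before any call that would take its total price beyond $(b_1,b_2)$ in either coordinate. Let $\hat a$ be the minimum of $3$ and of the numbers $12\xi_k/t_{\bar h}$ over the completed runs.
> 2. Do the same with LOCATE$(\xi_k,\hat a,\Gamma_k)$ and a new allowance. Keep the labels and the open region $S$ of the last completed run. If there is none, output a constant classifier.
> 3. Let $\bar h$ be the stopping depth of that run. If $A=\nu(S)>0$, take the largest $h\ge\max(\bar h-1,0)$ with $\#_h(S)t_h^{-2}\le b_1$. Label each cell $Q\subset S$ of depth $h$ by SELECT$(x_Q,\mathcal Y,t_h,\,1+b_2t_h^2\nu(Q)/A)$.
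>
> Output the resulting classifier $\hat g$, extended arbitrarily on the remaining $\nu$-null set.

**Theorem 4.4 (Upper bound).** *Algorithm 1 respects the budgets $(n,N)$. There is a constant $C$, depending only on $\zeta$, such that the following holds for every profile $\psi$ and all $\tau\in[0,1]$, $M\ge2$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. If*

$$
n\ge C\Big(V_\tau(\varepsilon)\log(2M)+H_\tau(\varepsilon)\log\frac1\delta\Big),\qquad N\ge CM\Big(V_\tau(\varepsilon)+H_\tau(\varepsilon)\log\frac1\delta\Big), \tag{4.3}
$$

*then $\mathbb P(\mathcal E(\hat g)>\varepsilon)\le\delta$ on all of $\mathcal P(\zeta,\psi,\tau,M)$.*

**Corollary 4.5 (Rate of convergence).** *Let $\psi(t)=t^\beta$ with $0<\alpha\beta\le d$, and let $\delta\le1/2$. Suppose that*

$$
n_1=\min\Big(\frac n{\log(2M)},\frac NM\Big)\ge1,\qquad \eta=\frac{\log(1/\delta)}{\min(n,N/M)}\le1 .
$$

*With probability at least $1-\delta$, the excess cost of $\hat g$ is at most a constant, depending on $\zeta$ and $\beta$, times*

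$$
\Big(\frac\tau{n_1}\Big)^{\frac{\alpha(1+\beta)}{2\alpha+d}}+\Big(\frac1{n_1}\Big)^{\frac{\alpha(1+\beta)}{2\alpha+d-\alpha\beta}}+(\tau\eta)^{\frac{1+\beta}{2+\beta}}+\Phi(\eta), \tag{4.4}
$$

*where*

$$
\Phi(\eta)=\begin{cases}\eta^{(1+\beta)/2}&\text{if }\beta<1,\\ \eta\log(e/\eta)&\text{if }\beta=1\text{ and }\alpha<d,\\ \eta^{(\alpha+d)/(2\alpha+d-\alpha\beta)}&\text{otherwise.}\end{cases}
$$

For $N=Mn$ and $\delta=1/n$, the bound (4.4) is at most a constant times (1.1). If $\alpha\beta<d$, its last two terms are dominated by the first two as long as $\log(1/\delta)\le n_1^{c}$, for some $c=c(\alpha,\beta,d)>0$. In that range the factor $\log n$ disappears, and $Mn/\log(2M)$ requests are as good as $Mn$.

For example, take $\alpha=\beta=1$, $d=4$, $\tau=0$, $M=2$ and $\delta=e^{-\sqrt n}$. A bound of the form (1.1) with $\log(1/\delta)$ as its logarithm gives $n^{-1/5}$, whereas (4.4) gives $n^{-2/5}$.

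#### 4.5.4 Lower bounds

**Theorem 4.6 (Lower bound).** *Suppose that $C_{\rm m}\ge2\cdot32^D$. Let $\psi$ be any profile, and let $\tau\in[0,1]$, $M\ge2$, $0<\varepsilon\le2^{-9}$ and $0<\delta\le1/8$. Suppose that a learner with budgets $(n,N)$ satisfies $\mathbb P(\mathcal E(\hat g)>\varepsilon)\le\delta$ on all of $\mathcal P(\zeta,\psi,\tau,M)$. Then both inequalities in (4.3) hold with $C$ replaced by a positive constant depending only on $d$ and $\alpha$.*

The learner in this theorem may know all the parameters and $P_X$. In particular, for such $C_{\rm m}$ and $\delta$, the expression (4.4) is the exact order of the minimax $(1-\delta)$-quantile of the excess cost.

**Corollary 4.7 (Multi-class classification).** *Restrict the class to costs $c(y)=\mathbb 1\{Y\ne y\}$, where each interaction reveals the random label $Y$. In the ranges of Theorems 4.4 and 4.6, a number of interactions of order $V_\tau(\varepsilon)+H_\tau(\varepsilon)\log(1/\delta)$ is respectively sufficient and necessary, for every $M$.*

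**Remark 4.8 (Two margin exponents).** Kpotufe et al. (2022) assume $P_X(\Delta\le t)\le C_\beta t^\beta$ and $P_X(\Delta'\le t)\le\tau+C_\beta t^{\beta'}$, with $0<\beta\le\beta'\le D$. Since $\Delta'\le\Delta$, this implies Assumption 4.3 with

$$
\psi(t)=\min\big(t^\beta,\max(\tau,t^{\beta'})\big).
$$

The converse holds up to constant factors in $\tau$ and $C_\beta$.

Fix $\delta$ and $M$, and take $N=Mn$. Lemma A.1 gives $H_\tau\lesssim V_\tau$, and $\tau+\psi(t)\asymp\tau+t^{\beta'}$ on $(0,1]$. For large enough $C_\beta$, the minimax rate is therefore $\sigma_n\psi(\sigma_n)$, where

$$
\sigma_n=\max\big((\tau/n)^{1/(2+D)},\,n^{-1/(2+D-\beta')}\big).
$$

When $n^{-\beta'/(2+D-\beta')}\le\tau\le n^{-\beta/(2+D-\beta)}$, this rate equals $\tau(\tau/n)^{1/(2+D)}$. If $\tau$ is a power of $n$ strictly inside this range, it is polynomially smaller than the term $(\tau/n)^{(1+\beta)/(2+D)}$ in their Theorem 2.

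## 5 Conclusion and perspectives

We have characterized, up to constants, the budgets with which a prescribed excess cost can be reached at a prescribed confidence. The gain over earlier bounds comes from controlling the total weight of the local mistakes.

Some questions remain. Like the algorithm behind (1.1), and unlike that of Kpotufe et al. (2022), ours uses $\alpha$. We do not determine the price of adapting to $\alpha$ at high confidence. Our lower bounds use a marginal with disconnected support, so they do not describe the complexity for each fixed marginal.

## A Missing proofs

Section A.1 collects elementary facts. Section A.2 proves the upper bounds and Section A.3 the lower bounds.

### A.1 Notations

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\zeta$. In Section A.3 they depend only on $d$ and $\alpha$. We write

$$
\Lambda=\log(1/\delta),\qquad \tau_\nu=\nu(\Delta'=0)\le\tau/\mu_{\min},\qquad \Omega_\xi(t)=\frac{\psi(t)}{t\max(\xi,t^{1+D})},
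$$

so that $H_0(\xi)=\int_{\sigma(\xi)}^\infty\Omega_\xi(t)\,dt/t$.

For $\rho\ge1$ we have $\psi(t)\le\psi(\rho t)\le\rho^D\psi(t)$. Hence $\Omega_\xi$ changes by a factor of at most $\rho^{2+D}$ when $t$ is multiplied by $\rho$. Its sums along geometric sequences of ratio $q$ are therefore comparable to the corresponding integrals against $dt/t$.

**Lemma A.1.** *Let $\rho\ge1$, $\xi>0$, $\sigma=\sigma(\xi)$ and $\kappa=\psi(\sigma)\sigma^{-D}$.*

*(a) We have $\rho^{1/(1+D)}\sigma\le\sigma(\rho\xi)\le\rho\sigma$. For $F=V_\tau$ or $F=H_\tau$,*

$$
\rho^{-2-D}F(\xi)\le F(\rho\xi)\le\rho^{-2/(1+D)}F(\xi).
$$

*(b) If $\xi\le1$, then $\kappa\ge1$, $H_\tau(\xi)\le H_0(\xi)+\tau/(\sigma\xi)$ and $H_\tau(\xi)\gtrsim(\tau+\psi(\sigma))/(\sigma\xi)$.*

*(c) If $\xi\le1$, then $H_0(\xi)\le\sigma^{-2}\kappa^{D/(1+D)}$.*

*Proof.* (a) Multiplying $t$ by $\rho$ multiplies $t\psi(t)$ by a factor between $\rho$ and $\rho^{1+D}$. This gives the bounds on $\sigma(\rho\xi)$. The function $\tau+\psi(t)$ is nondecreasing and $(\tau+\psi(t))/t^D$ is nonincreasing, which gives the bounds for $V_\tau$. For $H_\tau(\rho\xi)$, use the same two facts after substituting $t=\rho t'$ for the lower bound and $t=\rho^{1/(1+D)}t'$ for the upper bound.

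(b) Since $\sigma\le1$, we have $\kappa\ge1$, that is, $\sigma^{1+D}\le\xi$. For the upper bound, replace the maximum by $\xi$ in the term containing $\tau$. For the lower bound, integrate over $[\sigma,2\sigma]$.

(c) Let $t_*=\xi^{1/(1+D)}=\sigma\kappa^{1/(1+D)}$. Split the integral at $t_*$, and use $D\ge1$ and $\psi(t)\le\kappa t^D$ for $t\ge\sigma$. This gives

$$
H_0(\xi)\le\kappa t_*^{-2}\big(\log(t_*/\sigma)+\tfrac12\big)\le\frac{\kappa}{\sigma t_*}. \qquad\square
$$

We say that a random variable $U\ge1$ *has level $\lambda$* if $\mathbb P(U>u)\le e^{-\lambda u^2}$ for all $u\ge1$. Integrating the tail then gives

$$
\mathbb E\big[e^{\lambda U^2/2}\mathbb 1\{U>u\}\big]\le2e^{-\lambda u^2/2}\qquad(u\ge1). \tag{A.1}
$$

Every call uses fresh samples. Probability statements about a call hold conditionally on everything observed before it.

### A.2 Proof of Theorem 4.4

**Lemma A.2 (Selection).** *The output $\hat y$ of SELECT$(x,\mathcal Y_0,t,\lambda)$ satisfies, for all $u\ge1$,*

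$$
\mathbb P\Big(f(x;\hat y)-\min_{y\in\mathcal Y_0}f(x;y)>ut\Big)\le\tfrac14e^{-\lambda u^2}.
$$

*A call to SELECT or TEST makes at most $Kt^{-2}(\lambda+\log(2M))$ interactions and $KM\lambda t^{-2}$ requests.*

*Proof.* Put $z=\lambda u^2\ge1$, $\theta_\ell=\min_{y\in\mathcal Y_\ell}f(x;y)$ and $a_\ell=(ut/6)(2/3)^\ell$, so that $\sum_\ell a_\ell\le ut/2$. By Hoeffding's inequality, a given average in round $\ell$ deviates by at least $a_\ell/2$ in a given direction with probability at most $p_\ell=\exp(-5z(16/9)^\ell)$.

Suppose that $\ell<\bar\ell$ and $\theta_{\ell+1}>\theta_\ell+a_\ell$. Then either a fixed best label of $\mathcal Y_\ell$ was overestimated by $a_\ell/2$, or every retained label was underestimated by $a_\ell/2$. At least one eighth of the labels are retained, so by Markov's inequality the second event has probability at most $8p_\ell$. No independence between labels is needed.

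In the last round, a loss larger than $ut/2$ requires one of at most $M$ one-sided deviations of size $ut/4$. This has probability at most $M\exp(-45\cdot4^{\bar\ell}z)\le e^{-44z}$. The tail bound follows from $9\sum_\ell p_\ell+e^{-44z}\le e^{-z}/4$.

Since $4^{\bar\ell}\le\max(1,4\log(2M)/\lambda)$, SELECT makes at most $\frac{16}3m(1+\log(2M)/\lambda)$ interactions. It makes at most $\sum_{\ell\le\bar\ell}(M8^{-\ell}+1)4^\ell m\le8Mm$ requests. TEST consists of two such calls and $m$ interactions with two labels. Finally, $m\le(360+t_0^2)\lambda/t^2$. $\square$

The depth in Stage 3 is well defined. If $\bar h\ge1$, the cells of depth $\bar h-1$ in $S$ were tested within the allowance, and if $\bar h=0$, then $t_0^{-2}\le1\le b_1$. Stage 3 has price at most $(b_1,2b_2)$, so the total price is at most $(3b_1,4b_2)$. By Lemma A.2, both budgets are always respected.

**Lemma A.3 (One test).** *To each call TEST$(Q,\lambda)$ at depth $h$ one can attach a variable $U_Q$ of level $\lambda$ such that $\Delta(x,y_1)\le3t_hU_Q$ on $Q$. Moreover, when $U_Q=1$:*

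- *if $Q$ is closed, then $y_1$ is the unique best label throughout $Q$;*
- *if $Q$ stays open, then $\Delta'\le8t_h$ throughout $Q$.*

*Proof.* Consider the losses of the two calls to SELECT and the absolute error of the final average. Let $U_Q$ be the maximum of $1$ and of these three numbers divided by $t_h$. Lemma A.2 and Hoeffding's inequality give

$$
\mathbb P(U_Q>u)\le\tfrac12e^{-\lambda u^2}+2e^{-180\lambda u^2}\le e^{-\lambda u^2}.
$$

Each $f(\cdot;y)$ varies by at most $t_h$ on $Q$. Hence $\Delta(x,y_1)\le(U_Q+2)t_h\le3t_hU_Q$.

Now let $U_Q=1$. If $Q$ is closed, then $f(x_Q;y_2)-f(x_Q;y_1)>3t_h$. It follows that $f(x_Q;y)-f(x_Q;y_1)>2t_h$ for all $y\ne y_1$, and this difference stays positive on $Q$. If $Q$ stays open, then $y_1$ and $y_2$ are both within $6t_h$ of the minimum at $x_Q$, and thus within $8t_h$ of the minimum at every point of $Q$. $\square$

Call a tested cell *faulty* if $U_Q>1$. For a run of LOCATE, define

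$$
W=\sum_{h<\bar h}\ \sum_{Q\text{ faulty at depth }h}U_Q\,t_h\,\nu(Q).
$$

The run is *good* if $W\le\xi$. This one event will control the errors of the run, its price and its estimate of the ties.

**Lemma A.4 (Favorable event).** *A run of LOCATE$(\xi,a,\Gamma)$ is good with probability at least $1-e^{-\Gamma}$.*

*Proof.* Let $Y_Q=v_QU_Q\mathbb 1\{U_Q>1\}$. If $W>\xi$, then $\sum_QY_Q>1$: either some faulty cell has $v_Q=1$, or $\sum_QY_Q=W/\xi$.

We have $\lambda_Q\ge4\Gamma v_Q+2$, so $ue^{2\Gamma v_Qu}\le e^{\lambda_Qu^2/2}$ for $u\ge1$. Condition on the earlier depths. By the inequality $e^x\le1+xe^x$ and by (A.1),

$$
\mathbb Ee^{2\Gamma Y_Q}\le1+4\Gamma v_Qe^{-\lambda_Q/2}\le\exp\big(4\Gamma v_Q(1-q)^2z_h^{-2}\big).
$$

The tests at depth $h$ are conditionally independent, their weights satisfy $\sum_Qv_Q\le z_h$, and $1-q\le1/2$. Therefore

$$
\exp\Big(2\Gamma\sum_{j\le h,\ j<\bar h}\Big[\sum_{Q\text{ tested at depth }j}Y_Q-\frac{1-q}{z_j}\Big]\Big)
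$$

is a supermartingale in $h$ with mean at most one.

At tested depths we have $z_j>3$ and $z_{j+1}\le qz_j$. Thus $\sum_{j<\bar h}(1-q)/z_j\le1/3$ on every path, and $\mathbb E\exp(2\Gamma\sum_QY_Q)\le e^{2\Gamma/3}$. Markov's inequality gives $\mathbb P(W>\xi)\le e^{-4\Gamma/3}$. $\square$

**Lemma A.5 (Good runs).** *Consider a good run of LOCATE$(\xi,a,\Gamma)$, and let $\sigma=\sigma(\xi)$.*

*(i) The excess cost on the closed cells, integrated against $\nu$, is at most $3\xi$.*

*(ii) If $a=0$, then $\tau_\nu\le4\xi/t_{\bar h}$.*

*(iii) If $\tau_\nu\le a/3+\psi(\sigma)$, then $\xi/t_{\bar h}\lesssim\psi(\sigma)$, and the price of the run is at most a constant times $\big(V_0(\xi),\,V_0(\xi)+\Gamma H_0(\xi)\big)$.*

*Proof.* By Lemma A.3, only faulty cells contribute to (i), and they contribute at most $3W$.

Up to a null set, a tie outside $S_{\bar h}$ lies in a faulty closed cell. These cells have total mass at most $W/t_{\bar h}$. Together with (4.1), this proves (ii).

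For (iii), note that an open cell of depth $h-1$ is either faulty or contained in $\{\Delta'\le16t_h\}$. With $C_1=\max(1,16^DC_{\rm m}/\mu_{\min})$, we obtain

$$
A_h\le\tau_\nu+C_1\psi(t_h)+\xi/t_h .
$$

This also holds for $h=0$, since $t_0\ge1$. If $h<\bar h$, then $a<A_h$ and $3\xi/t_h<A_h$. The hypothesis on $\tau_\nu$ therefore yields

$$
\frac{\sigma\psi(\sigma)}{t_h}=\frac{\xi}{t_h}<\frac{A_h}3\le\psi(\sigma)+C_1\psi(t_h).
$$

Since $\psi$ is nondecreasing, every tested depth satisfies

$$
t_h\ge\sigma/(1+C_1),\qquad\text{and hence}\qquad A_h\lesssim\psi(t_h).
$$

In particular $t_{\bar h}\gtrsim\sigma$, which is also true if $\bar h=0$. This gives $\xi/t_{\bar h}\lesssim\psi(\sigma)$.

At a tested depth, Assumption 4.2 now gives

$$
\#_h(S_h)\lesssim\psi(t_h)t_h^{-D}\lesssim\psi(\sigma)\sigma^{-D},\qquad z_h\lesssim(t_h/\sigma)^{1+D}.
$$

The first coordinate of the price, and the part of the second that does not involve $\Gamma$, are thus at most a constant times

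$$
\psi(\sigma)\sigma^{-D}\sum_{h<\bar h}t_h^{-2}\big(1+\log_+(t_h/\sigma)\big)\lesssim V_0(\xi).
$$

Finally, $\sum_Qv_Q\le\min(\#_h(S_h),z_h)$ at depth $h$. The remaining part of the price is therefore at most a constant times

$$
\Gamma\sum_{h<\bar h}t_h^{-2}\min\Big(\frac{\psi(t_h)}{t_h^D},\frac{t_h\psi(t_h)}\xi\Big)=\Gamma\sum_{h<\bar h}\Omega_\xi(t_h)\lesssim\Gamma H_0(\xi).\qquad\square
$$

From now on, $\sigma=\sigma(\varepsilon)$ and $\kappa=\psi(\sigma)\sigma^{-D}$. Condition (4.3) gives

$$
b_1\ge BV_\tau(\varepsilon),\qquad b_2\ge B\Lambda H_\tau(\varepsilon), \tag{A.2}
$$

where $B=C/(7K)\ge1$ will be taken large. The hidden constants below do not depend on $B$.

**Lemma A.6 (The first two stages).** *If $B$ is large enough, the following holds with probability at least $1-\delta/2$. Stage 2 returns a region of mass $A\lesssim\tau+\psi(\sigma)$, and the excess cost outside this region, integrated against $\nu$, is at most $3\varepsilon$.*

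*Proof.* For the analysis, imagine that every interrupted or omitted run is carried out to its end, without affecting the algorithm. Apply Lemma A.4 to Stage 1, and then to Stage 2 conditionally on Stage 1. All runs are good with probability at least $1-2\sum_ke^{-\Gamma_k}\ge1-\delta/2$. We work on this event.

*Prices.* Put $\omega=b_1\sigma^2$. By (A.2), $\omega\ge B\kappa$. Since $\varepsilon/\xi_0=\kappa\omega^{(1+D)/2}\ge1$, there is an index $k_*\in\{0,\dots,\bar k\}$ with $\varepsilon/2<\xi_{k_*}\le\varepsilon$, and it satisfies $2^{k_*}\le\omega^{(3+D)/2}$.

Consider, within one stage, the runs with $k\ge k_*$ that satisfy the hypothesis of Lemma A.5(iii). By the geometric decay in Lemma A.1(a), their total price is at most a constant times

$$
\big(V_0(\varepsilon),\ V_0(\varepsilon)+(\Lambda+k_*)H_0(\varepsilon)\big).
$$

By Lemma A.1(c),

$$
k_*H_0(\varepsilon)\lesssim\sigma^{-2}\omega^{D/(1+D)}\log\omega=b_1\,\omega^{-1/(1+D)}\log\omega .
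$$

Since $\omega\ge B$ and $b_1\le b_2$, it follows from (A.2) that these runs fit within the allowance when $B$ is large.

*Stage 1.* Lemma A.5(ii) gives $\hat a\ge3\tau_\nu$. We claim that $\hat a\lesssim\tau_\nu+\psi(\sigma)$. This is clear if $\tau_\nu>1/2$, because $\hat a\le3$.

Otherwise, put $\psi_k=\psi(\sigma(\xi_k))=\xi_k/\sigma(\xi_k)$. Then $\psi_k\le\psi_{k+1}\le2\psi_k$ and $\psi_{\bar k}>1/2$. Let $k'$ be the smallest $k\ge k_*$ with $\psi_k\ge\tau_\nu$. Every run with $k\ge k'$ satisfies the hypothesis of Lemma A.5(iii), so all these runs are completed. Hence

$$
\hat a\lesssim\psi_{k'}\le\max(\psi(\sigma),2\tau_\nu).
$$

*Stage 2.* Since $\hat a\ge3\tau_\nu$, every run satisfies the hypothesis of Lemma A.5(iii). The last completed run therefore has $k\le k_*$. Its closed cells contribute at most $3\xi_k\le3\varepsilon$. By (4.1) and Lemma A.5(iii), its open region has mass $A\lesssim\hat a+\psi(\sigma)$. $\square$

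**Lemma A.7 (The last stage).** *Condition on an outcome of the first two stages as in Lemma A.6. If $B$ is large enough, then $\int_S\Delta(x,\hat g(x))\,d\nu\lesssim\varepsilon$ with probability at least $1-\delta/2$.*

*Proof.* We may assume that $A>0$. Let $h$ be the depth used in Stage 3, and put $t=t_h$. By maximality of $h$,

$$
b_1<\#_{h+1}(S)t_{h+1}^{-2}\lesssim At^{-2-D}.
$$

With (A.2), this gives $t^{2+D}\lesssim\sigma^{2+D}/B$. Thus $3t\le\sigma$ for large $B$.

Let $y_Q$ be the label given to $Q$, and put $U_Q=\max(1,\Delta(x_Q,y_Q)/t)$. These variables are independent and have levels $\lambda_Q=1+b_2t^2\nu(Q)/A$. On $Q$ we have $\Delta(x,y_Q)\le G_Q:=3tU_Q$. Moreover, $\Delta(x,y_Q)>0$ implies $\Delta(x)\le G_Q$. Consequently,

$$
\int_S\Delta(x,\hat g(x))\,d\nu\le\sigma\,\nu(\Delta\le\sigma)+\sum_QZ_Q,\qquad Z_Q=G_Q\,\nu(Q\cap\{\Delta\le G_Q\})\,\mathbb 1\{G_Q>\sigma\}.
$$

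The first term is $\lesssim\sigma\psi(\sigma)=\varepsilon$.

Let $\gamma=b_2\sigma/(18A)$. Then $\gamma Z_Q\le b_2G_Q^2\nu(Q)/(18A)\le\lambda_QU_Q^2/2$. On the event $2^j\sigma<G_Q\le2^{j+1}\sigma$, we have $U_Q>2^j$. By (A.1),

$$
\sum_Q\log\mathbb Ee^{\gamma Z_Q}\le\gamma\sum_Q\mathbb E[Z_Qe^{\gamma Z_Q}]\le\gamma\sum_{j\ge0}2^{j+2}\sigma\,\nu(\Delta\le2^{j+1}\sigma)\,e^{-4^j/2}\lesssim\gamma\varepsilon .
$$

So, with probability at least $1-\delta/2$,

$$
\sum_QZ_Q\lesssim\varepsilon+\frac{A\Lambda}{b_2\sigma}.
$$

The last term is $\lesssim\varepsilon$ by (A.2) and Lemma A.1(b). $\square$

Since $P_X\le\mu_{\max}\nu$, Lemmas A.6 and A.7 give $\mathcal E(\hat g)\le C_2\varepsilon$ with probability at least $1-\delta$, for some $C_2=C_2(\zeta)\ge1$. Apply this with $\varepsilon/C_2$ in place of $\varepsilon$. By Lemma A.1(a), only the constant in (4.3) changes. Theorem 4.4 is proved. $\square$

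**Proof of Corollary 4.5.** Here the constants may also depend on $\beta$. Up to constants, (4.3) says that $V_\tau(\varepsilon)\lesssim n_1$ and $H_\tau(\varepsilon)\lesssim1/\eta$. We have $\sigma=\varepsilon^{1/(1+\beta)}$, so

$$
V_\tau(\varepsilon)=\tau\varepsilon^{-\frac{2+D}{1+\beta}}+\varepsilon^{-\frac{2+D-\beta}{1+\beta}},\qquad H_\tau(\varepsilon)\asymp\tau\varepsilon^{-\frac{2+\beta}{1+\beta}}+H_0(\varepsilon).
$$

With $t_*=\varepsilon^{1/(1+D)}$,

$$
H_0(\varepsilon)=\frac1\varepsilon\Big(\int_\sigma^{t_*}t^{\beta-2}dt+\frac{t_*^{\beta-1}}{2+D-\beta}\Big)\asymp\begin{cases}\varepsilon^{-2/(1+\beta)}&\text{if }\beta<1,\\ \varepsilon^{-1}\log(e/\varepsilon)&\text{if }\beta=1<D,\\ \varepsilon^{-(2+D-\beta)/(1+D)}&\text{otherwise.}\end{cases}
$$

In each case $H_0(\Phi(\eta))\asymp1/\eta$. Solving for $\varepsilon$ term by term shows that a large constant multiple of (4.4) satisfies (4.3). If this multiple exceeds one, the claim is trivial. $\square$

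### A.3 Proof of Theorem 4.6

We build one family of problems and use it first for the confidence term and then for the volume term.

#### A.3.1 Construction of the family of measures

For $h\ge1$, set

$$
u_h=q^{h-1},\qquad s_h=u_h/16,\qquad w_h=2^{-hd},\qquad r_h=\lfloor\psi(u_h)/(2w_h)\rfloor .
$$

Since $\psi(u_h)\ge u_h^D=2^dw_h$, we have $r_h\ge1$ and $\psi(u_h)/4\le r_hw_h\le\psi(u_h)/2$. Let $h_*$ be the largest $h\ge1$ with $u_h\psi(u_h)\ge512\varepsilon$. By Lemma A.1(a),

$$
\sigma\le u_{h_*}\le1024\,\sigma,\qquad s_hr_hw_h\ge8\varepsilon\quad\text{for }h\le h_*. \tag{A.3}
$$

**The partition.** Suppose that we prescribe numbers of *marked* cubes at finitely many depths $h\ge1$, with total volume in $(0,1]$. There is a dyadic partition of $\mathcal X$ that has these numbers of marked cubes and at most $2^d-1$ other cubes at each depth. To build its tree, start at the deepest level. Group the nodes into families of $2^d$ siblings, and complete the last family with unmarked leaves. Add the parents to the marked nodes of the level above, and repeat. The volume condition ensures that a single family remains at depth one.

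**The marginal.** The *core* of a cube is the concentric cube of half its side. Let $P_X=\nu$ be uniform on the union of the cores of the partition. Each cube of the partition then has mass equal to its volume. Every dyadic cube has mass $0$, its volume, or $2^d$ times its volume, so Assumption 4.2 holds.

**The costs.** For a cube $Q$ of depth $h$ in the partition, let

$$
\chi_Q(x)=\min\big(1,2^{h+2}\operatorname{dist}(x,\mathbb R^d\setminus Q)\big).
$$

This function equals one on the core and vanishes outside $Q$. Given $x$, the costs are independent Bernoulli variables with means

$$
f(x;y)=\tfrac12-\sum_Q\theta_Q(y)\chi_Q(x).
$$

We call $Q$ *tied* if $\theta_Q=0$. We call it *plain* if $\theta_Q(1)=s_h/2$ and its other coordinates vanish. To *lower* $y$ in $Q$ is to set $\theta_Q(y)=s_h$. We may lower one label in a tied cube, or one label $y\ne1$ in a plain cube. Unmarked cubes are always plain.

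All means lie in $[7/16,1/2]$. Two such Bernoulli laws whose means differ by at most $s$ have Kullback–Leibler divergence at most $5s^2$.

**The smoothness condition.** We have $|\chi_Q(x)-\chi_Q(z)|\le4(2^h\|x-z\|)^\alpha$ and $s_h\le2^{-h\alpha}/8$. At most two terms of the sum differ between $x$ and $z$. So Assumption 4.1 holds with constant one.

**The margin condition.** A configuration belongs to the class provided that:

- (T) its tied cubes have total volume at most $\tau$;
- (M) for each $h$, its marked, non-tied cubes of depth at least $h$ have total volume at most $\psi(u_h)$.

Indeed, on the core of a non-tied cube of depth $j$, the best label is unique and $\Delta\ge u_j/32$. Given $t>0$, let $h\ge1$ be the smallest depth with $u_h\le32t$. Then

$$
P_X(\Delta\le t)\le\psi(u_h)+\sum_{j\ge h}(2^d-1)w_j=\psi(u_h)+u_h^D\le2\cdot32^D\psi(t).
$$

#### A.3.2 The confidence term

**Lemma A.8.** *Let $P_0$ be a configuration with disjoint groups of marked cubes, indexed by $j$. Suppose that the cubes of group $j$ have a common depth $h_j$, are all tied or all plain, and have total volume greater than $4\varepsilon/s_{h_j}$. Let $P_{j,y}$ be obtained by lowering an allowed label $y$ throughout group $j$. Assume that every $P_{j,y}$ belongs to the class, and that $P_0$ does too if some group is plain. Then*

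$$
\min(n,N/M)\ge\frac\Lambda{60}\sum_js_{h_j}^{-2}.
$$

*Proof.* Let $F_{j,y}$ be the event that $\hat g=y$ on more than half of the mass of group $j$. Under $P_{j,y}$, the excess cost exceeds $\varepsilon$ outside this event. Hence $\mathbb P_{j,y}(F_{j,y}^c)\le\delta$.

At least $M-1$ allowed labels satisfy $\mathbb P_0(F_{j,y})\le1/2$. For a tied group, this holds because the events $F_{j,y}$ are disjoint. For a plain group, it holds because $F_{j,y}$ with $y\ne1$ forces an excess cost above $\varepsilon$ under $P_0$.

Fix such a label, and let $N_{j,y}$ count the requests for $y$ in group $j$. The chain rule and the data-processing inequality for the law of the transcript give

$$
5s_{h_j}^2\,\mathbb E_0N_{j,y}\ge\mathrm{KL}(\mathbb P_0,\mathbb P_{j,y})\ge\mathbb P_0(F_{j,y}^c)\log\frac1{\mathbb P_{j,y}(F_{j,y}^c)}-\log2\ge\frac\Lambda2-\log2\ge\frac\Lambda6 .
$$

Summing over $j$ with one label per group gives the bound on $n$. Summing with $M-1\ge M/2$ labels per group gives the bound on $N$. $\square$

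**Ties.** Write $r,s,w$ for $r_{h_*},s_{h_*},w_{h_*}$, and put

$$
J=\lfloor\min(\tau,1/2)/(rw)\rfloor+1 .
$$

Mark $Jr$ cubes of depth $h_*$. Their total volume satisfies

$$
\tau+\psi(\sigma)\lesssim Jrw\le1. \tag{A.4}
$$

Let $P_0$ make them all tied, and divide them into $J$ groups of $r$ cubes. Each $P_{j,y}$ satisfies (T) and (M), and the groups are large enough by (A.3). Since $rw\asymp\psi(\sigma)$ and $s\asymp\sigma$, Lemma A.8 gives

$$
\min(n,N/M)\gtrsim\Lambda J/s^2\gtrsim\Lambda\tau/(\sigma\varepsilon). \tag{A.5}
$$

**All scales at once.** We select a set $I$ of depths. First select $h_*$. Then go through $h=h_*-1,\dots,1$, and select $h$ whenever $\psi(u_h)$ is at least twice its value at the last selected depth.

Mark $r_h$ cubes at each depth $h\in I$, and let $P_0$ make them all plain. The marked cubes of depth at least $h$ have volume at most $\frac12\sum_{j\in I,\,j\ge h}\psi(u_j)\le\psi(u_h)\le1$. So the partition exists, and (T) and (M) hold before and after lowering labels.

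At depth $h\in I$, form as many groups of $p_h=\lfloor4\varepsilon/(s_hw_h)\rfloor+1$ cubes as possible. By (A.3), $p_h\le r_h$, so there are at least $r_h/(2p_h)$ groups. Lemma A.8 yields

$$
\min(n,N/M)\gtrsim\Lambda\sum_{h\in I}\frac{r_h}{s_h^2}\min\Big(1,\frac{s_hw_h}\varepsilon\Big)\gtrsim\Lambda\sum_{h\in I}\Omega_\varepsilon(u_h).
$$

Suppose that $h<h_*$ is not selected, and let $h'$ be the smallest selected depth larger than $h$. Then $\psi(u_h)<2\psi(u_{h'})$, and so $\Omega_\varepsilon(u_h)\le2q^{h'-h}\Omega_\varepsilon(u_{h'})$. Hence

$$
\sum_{h\in I}\Omega_\varepsilon(u_h)\gtrsim\sum_{h=1}^{h_*}\Omega_\varepsilon(u_h)\gtrsim H_0(\varepsilon).
$$

In the last step, the sum controls the integral over $[\sigma,1]$ by (A.3). The integral over $[1,\infty)$ is at most $1/2$, whereas $\Omega_\varepsilon(u_1)=1$.

Combining this with (A.5) and Lemma A.1(b), we obtain

$$
\min(n,N/M)\gtrsim\Lambda H_\tau(\varepsilon). \tag{A.6}
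$$

#### A.3.3 The volume term

Take again the $Jr$ marked cubes of (A.4), now arranged in $r$ blocks of $J$ cubes. Independently in each block, choose a uniform pair $(i,y)\in\{1,\dots,J\}\times\mathcal Y$. Lower $y$ in cube $i$ and leave the other cubes of the block tied. Every resulting problem satisfies (T) and (M).

**Reduction to one block.** Let $F$ be the fraction of the mass of the $r$ lowered cubes on which $\hat g$ is wrong. By (A.3), $\mathcal E(\hat g)\ge Fsrw\ge8F\varepsilon$. Therefore $\mathbb EF\le1/8+\delta\le1/4$.

Put $n'=32n/r$ and $N'=32N/r$. On every path, at most $r/16$ blocks receive more than $n'$ interactions or more than $N'$ requests. By averaging, there is a block for which the following has probability at least $11/16$: both limits are respected in the block, and $\hat g$ is correct at a uniform point of the core of its lowered cube.

Define a procedure for this block alone. It simulates everything outside the block, and halts with an arbitrary output before a limit is exceeded. Otherwise it evaluates $\hat g$ at a uniform point of each core. It thus has budgets $(n',N')$ and outputs labels $\hat y_1,\dots,\hat y_J$ with

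$$
\pi:=\frac1{JM}\sum_{i,y}\mathbb P_{i,y}(\hat y_i=y)\ge\frac{11}{16}. \tag{A.7}
$$

Let $\mathbb P_0$ be its law when the whole block is tied. Under $\mathbb P_0$, the same average equals $1/M$.

**Requests.** Let $N_{i,y}$ count the requests for $y$ in cube $i$. Then $\mathrm{KL}(\mathbb P_0,\mathbb P_{i,y})\le5s^2\mathbb E_0N_{i,y}$. Pinsker's and Jensen's inequalities give

$$
\pi\le\frac1M+\sqrt{\frac{5s^2N'}{2JM}} .
$$

By (A.7), $N'\gtrsim JM/s^2$.

**Interactions.** Put $T=\lfloor\log(1+M/256)/(4s^2)\rfloor$ and fix $i$. Let $O_i$ be the event that the procedure attempts more than $T$ interactions in cube $i$. Stop the transcript just before the $(T+1)$-th such interaction, or at the output if there is none.

Let $\mathcal L_y$ be the likelihood ratio of $\mathbb P_{i,y}$ to $\mathbb P_0$ for the stopped transcript. It is the product, over the requests for $y$ in cube $i$, of the factors $1+2s\chi(x)(1-2c(y))$, where $\chi$ is the function $\chi_Q$ of that cube. Under $\mathbb P_0$ and given the past, these factors have mean one and second moment at most $1+4s^2$, and they are independent across labels. The variables $Z_y=\mathcal L_y-1$ are therefore orthogonal, with

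$$
\mathbb E_0Z_y^2\le(1+4s^2)^T-1\le M/256 .
$$

It follows that

$$
\begin{aligned}
\frac1M\sum_y\mathbb P_{i,y}(\hat y_i=y)&\le\mathbb E_0\Big[\mathbb 1_{O_i}\frac1M\sum_y\mathcal L_y\Big]+\frac1M\mathbb E_0\big[\mathbb 1_{O_i^c}\mathcal L_{\hat y_i}\big]\\
&\le\mathbb P_0(O_i)+\frac1M\mathbb E_0\Big|\sum_yZ_y\Big|+\frac1M+\frac1M\mathbb E_0\max_y|Z_y|\\
&\le\mathbb P_0(O_i)+\frac1M+\frac18 .
\end{aligned}
$$

In the last line, each of the two expectations is at most $(\sum_y\mathbb E_0Z_y^2)^{1/2}\le M/16$.

Now $\sum_i\mathbb P_0(O_i)\le n'/(T+1)$. Averaging over $i$ and using (A.7), we obtain

$$
n'\ge J(T+1)/16\gtrsim J\log(2M)/s^2 .
$$

Finally, (A.3) and (A.4) give $Jr/s^2\gtrsim(\tau+\psi(\sigma))\sigma^{-2-D}=V_\tau(\varepsilon)$. Hence $n\gtrsim V_\tau(\varepsilon)\log(2M)$ and $N\gtrsim MV_\tau(\varepsilon)$. Together with (A.6), this proves Theorem 4.6. $\square$

#### A.3.4 Relation with multi-class classification

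**Proof of Corollary 4.7.** For the upper bound, let SELECT draw $m$ labels at $x$ and return the most frequent label of $\mathcal Y_0$. Its loss is at most four times the uniform distance between the empirical and true distribution functions of $Y$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), this distance exceeds $v$ with probability at most $2e^{-2mv^2}$.

The loss thus exceeds $ut$ with probability at most $2e^{-45\lambda u^2}$, so the tail bound of Lemma A.2 still holds. Each call now uses at most $K\lambda t^{-2}$ interactions. We can therefore take $b_1=b_2=n/(7K)$, and the rest of Section A.2 is unchanged.

For the lower bound, start from a cost-sensitive problem with two labels. Given a cost vector, draw $Y=1$ with probability $(1+c(2)-c(1))/2$, and $Y=2$ otherwise. The resulting expected 0–1 costs satisfy Assumption 4.1, and those of labels 1 and 2 differ by exactly $f(x;1)-f(x;2)$.

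Any further label has gap at least $1/2$. So the ties and the sets $\{\Delta\le t\}$ with $t<1/2$ are unchanged, while $C_{\rm m}\psi(t)\ge1$ for $t\ge1/2$. The new problem therefore belongs to the class. Replacing predictions of further labels by label 1 does not increase the excess cost. A multi-class learner thus yields a two-label cost-sensitive learner with the same number of interactions, and Theorem 4.6 with $M=2$ applies. $\square$
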